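# MAX k-CUT without Hermite Polynomials: A Short Proof of the Frieze–Jerrum Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the Frieze–Jerrum performance guarantees for MAX $k$-CUT with non-negative weights. A rescaling of the Gaussian density and a symmetry argument replace the Hermite expansions and integral calculations of earlier analyses. The numerical guarantees for $k=3,4,5,10,100$ use published values of the first two moments of a normal maximum. A short proof of the guarantee for MAX BISECTION is also given.

## 1 Introduction

Frieze and Jerrum [3] carried the semidefinite method of Goemans and Williamson [5] from two-way cuts to $k$-way cuts. Their algorithm takes three lines to state, but its analysis takes several pages of calculus. We show that this calculus can be avoided.

Let $V=\{1,\dots,n\}$, and let each pair of vertices carry a weight $w_{ij}\ge0$. The weight $w(\mathcal P)$ of a partition $\mathcal P$ of $V$ is the total weight of the pairs that it separates. MAX $k$-CUT asks for a heaviest partition $\mathcal P_k^*$ into $k$ blocks, some of which may be empty. A uniformly random partition achieves the ratio $1-k^{-1}$ in expectation. The main theorem of [3] says that the partition $\mathcal P_k$ found by the heuristic "$k$-CUT," recalled in Section 2, does better.

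**Theorem 1** *For every $k\ge2$ and all non-negative weights, $\mathbf E(w(\mathcal P_k))\ge\alpha_k\,w(\mathcal P_k^*)$, where*

*(i) $\alpha_k>1-k^{-1}$;*

*(ii) $\alpha_k-(1-k^{-1})\sim2k^{-2}\ln k$ as $k\to\infty$;*

*(iii) $\alpha_2\ge0.878567$, $\alpha_3\ge0.800217$, $\alpha_4\ge0.850304$, $\alpha_5\ge0.874243$, $\alpha_{10}\ge0.926642$ and $\alpha_{100}\ge0.990625$.*

We prove this for the same heuristic and the same constants $\alpha_k$. As in [3], semidefinite programs are treated as solved exactly. An additive error in the solution costs at most that amount in the guarantee.

The difficulty lies in the probability that two vertices receive the same block. Following Bofinger and Bofinger [2], the original proof substitutes Mehler's Hermite expansion into a double integral. It then finds three Taylor coefficients by repeated integration by parts, and establishes convergence from bounds on Hermite functions.

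Goemans and Williamson [6] and de Klerk, Pasechnik and Warners [8] later determined $\alpha_3$ exactly. The latter authors also gave numerical estimates for $k\le10$. Newman [9] found a different rounding with a closed-form analysis, but its ratios for $k=4,5,10$ fall below those in (iii).

The closest work is that of García-Soriano and Miyauchi [4]. They expand in the multivariate Hermite basis and reduce the coefficients to one-dimensional integrals. By certifying these in ball arithmetic they obtain sharper numbers than ours for $3\le k\le16$. They also prove, as conjectured in [8], that for $k\ge3$ the worst case occurs at the smallest feasible inner product. That step is Lemma 4 below. It is their result, and we include its short proof.

Our contribution is the proof of Lemma 3, which corresponds to the technical lemma of [3]. The regions used in the rounding are cones, so the Gaussian vectors may be rescaled freely. One rescaling turns the probability in question into an explicit factor times a moment generating function. Convergence of its power series is then immediate, and the required coefficients are read from a mean vector and a second-moment matrix, both fixed by symmetry. The signs of the coefficients come from a single square, by a finite-difference argument of the kind familiar from work on positive definite functions (Schoenberg [10], Horn [7]). No orthogonal polynomials or integration by parts are needed. The only results taken on trust are the tabulated moments used for (iii).

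The second problem in [3] is MAX BISECTION, in which $n$ is even and the two blocks must have equal size. Let $\mathcal P_B^*$ be an optimal bisection, and let $\mathcal P_B$ be the output of the heuristic "BISECT," recalled in Section 3.

**Theorem 2** *Let $n$ be even, the weights non-negative, and $\varepsilon>0$. If BISECT makes $K\ge1/\varepsilon$ trials, then*
$$\mathbf E(w(\mathcal P_B))\ge\bigl(1-\sqrt{1-\alpha_2}-\varepsilon\bigr)\,w(\mathcal P_B^*).$$

Cauchy–Schwarz gives $\sqrt{1-\alpha_2}+\sqrt{8\alpha_2}\le3$, so this ratio is at least the $2(\sqrt{2\alpha_2}-1)-\varepsilon$ of [3]. A bound of the same form appears in Ye [13], and much better algorithms are now known [1]. We include Theorem 2 only for its short proof.

## 2 MAX k-CUT

Put $\tau=1/(k-1)$. The relaxation is
$$\mathrm{SDP}_k:\qquad
\begin{array}{ll}
\text{maximise}&\dfrac1{1+\tau}\displaystyle\sum_{i<j}w_{ij}(1-v_i\cdot v_j)\\[2mm]
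\text{subject to}&v_i\in\mathbb R^n,\quad|v_i|=1,\quad v_i\cdot v_j\ge-\tau .
\end{array}$$
A regular simplex provides $k$ unit vectors with pairwise inner products $-\tau$. Assign one of them to each block of a partition. The resulting $n$ vectors span at most $n$ dimensions, and form a feasible solution whose value is the weight of the partition. So the optimum $\widetilde W_k$ of $\mathrm{SDP}_k$ is at least $w(\mathcal P_k^*)$.

**$k$-CUT**

**Step 1.** Find an optimal solution $v_1,\dots,v_n$ of $\mathrm{SDP}_k$.

**Step 2.** Draw independent standard normal vectors $z_1,\dots,z_k\in\mathbb R^n$.

**Step 3.** Place vertex $i$ in the block $r$ for which $v_i\cdot z_r$ is largest.

Let $X$ and $Z$ be independent standard normal vectors in $\mathbb R^k$, and set $Y=\varrho X+\sqrt{1-\varrho^2}\,Z$. Write $N_k(\varrho)$ for the probability that $X$ and $Y$ have their largest coordinates in the same position. Ties have probability zero and are ignored.

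If $v_i\cdot v_j=\varrho$, then the vectors $(v_i\cdot z_r)_r$ and $(v_j\cdot z_r)_r$ are jointly distributed as $X$ and $Y$. Since $N_k(1)=1$, it follows that
$$\mathbf E(w(\mathcal P_k))=\sum_{i<j}w_{ij}\bigl(1-N_k(v_i\cdot v_j)\bigr)\ge\alpha_k\widetilde W_k\ge\alpha_k\,w(\mathcal P_k^*),$$
where
$$\alpha_k=(1+\tau)\inf_{-\tau\le\varrho<1}\frac{1-N_k(\varrho)}{1-\varrho}.\tag{1}$$
It remains to prove (i)–(iii) for these constants.

The case $k=2$ is that of [5]. Here the rounding cuts by a random hyperplane with normal $z_1-z_2$, so $1-N_2(\cos\theta)=\theta/\pi$. The derivative of $\theta/(1-\cos\theta)$ has the sign of $\tan(\theta/2)-\theta$, whose only zero in $(0,\pi)$ is $\theta_0=2.331122\ldots$. Hence
$$\alpha_2=\frac{2\theta_0}{\pi(1-\cos\theta_0)}=\frac{\theta_0+\theta_0^{-1}}{\pi}>0.878567.$$

For the rest of this section $k\ge3$. Let $M$ be the largest coordinate of $X$, and put $\mu=\mathbf E(M)$ and $\nu=\mathbf E(M^2)-1$.

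**Lemma 3** *For $|\varrho|<1$ we have $N_k(\varrho)=\sum_{d\ge0}a_d\varrho^d$, where $a_d\ge0$, $\sum_da_d\le1$, and*
$$a_0=\frac1k,\qquad a_1=\frac{\mu^2}{k-1},\qquad a_2=\frac{k\nu^2}{2(k-1)(k-2)}.$$

The proof closes the section. We first deduce Theorem 1, whose three parts are Corollaries 5, 6 and 7.

**Lemma 4** (García-Soriano and Miyauchi [4]) *$\alpha_k=1-N_k(-\tau)$.*

**Proof** We have $(1-N_k(\varrho))/(1-\varrho)=\sum_jb_j\varrho^j$, where the numbers $b_j=1-a_0-\dots-a_j$ are non-negative and non-increasing. The derivative of this series is
$$(b_1+2b_2\varrho)+\varrho^2(3b_3+4b_4\varrho)+\varrho^4(5b_5+6b_6\varrho)+\cdots,$$
and every bracket is non-negative when $\varrho\ge-\frac12$. As $\tau\le\frac12$, the infimum in (1) is attained at $\varrho=-\tau$. $\square$

**Corollary 5** *$\alpha_k>1-k^{-1}$.*

**Proof** When $\varrho=-\tau$, the vector $Z$ is a positive multiple of $Y+\tau X$. So if $X$ and $Y$ have the same maximiser, then so do $X$ and $Z$, an event of probability $1/k$. The converse fails on an open set: take $X$ with distinct coordinates and $Z$ near a small positive multiple of $X$. Thus $N_k(-\tau)<1/k$. $\square$

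**Corollary 6** *$\alpha_k-(1-k^{-1})\sim2k^{-2}\ln k$.*

**Proof** By Lemmas 3 and 4,
$$\bigl|\alpha_k-(1-k^{-1})-\mu^2\tau^2\bigr|\le\sum_{d\ge2}a_d\tau^d\le\tau^2 .$$
So we need only the standard fact that $\mu\sim L$, where $L=\sqrt{2\ln k}$. Jensen's inequality gives $e^{L\mu}\le\mathbf E(e^{LM})\le ke^{L^2/2}=e^{L^2}$, whence $\mu\le L$. For fixed $0<c<1$,
$$k\Pr(X_1>cL)\ge\frac{k}{\sqrt{2\pi}}\,e^{-(cL+1)^2/2}\to\infty,$$
so $\Pr(M>cL)\to1$. As $M\ge-|X_1|$ always, we get $\mu\ge cL\Pr(M>cL)-1\sim cL$. $\square$

**Corollary 7** *The bounds on $\alpha_3,\alpha_4,\alpha_5,\alpha_{10}$ and $\alpha_{100}$ in Theorem 1 hold.*

**Proof** In the series for $N_k(-\tau)$ the cubic term is at most zero, and each later term is at most $a_d\tau^4$. Therefore
$$\alpha_k\ge1-a_0+a_1\tau-a_2\tau^2-(1-a_0-a_1-a_2)\tau^4.\tag{2}$$
The right side increases with $a_1$ and decreases with $a_2$. The bounds on $\mu$ and $\nu$ below are rounded from the tables of Teichroew [11] for $k\le10$. For $k=100$ they come from Tippett [12], who gives $M$ mean $2.50759$ and standard deviation $0.4294$. The other columns follow from Lemma 3 and (2).

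| $k$ | $\mu\ge$ | $\nu\le$ | $a_1\ge$ | $a_2\le$ | $\alpha_k\ge$ |
|---|---|---|---|---|---|
| 3 | 0.846 | 0.276 | 0.3578 | 0.0572 | 0.8155 |
| 4 | 1.029 | 0.552 | 0.3529 | 0.1016 | 0.8526 |
| 5 | 1.162 | 0.801 | 0.3375 | 0.1337 | 0.8747 |
| 10 | 1.5387 | 1.7122 | 0.26306 | 0.2036 | 0.926649 |
| 100 | 2.5075 | 5.48 | 0.06351 | 0.155 | 0.9906256 |

Each entry in the last column exceeds the figure required. $\square$

Only the lemma is left.

**Proof of Lemma 3** *The series.* Let $C$ be the set of points of $\mathbb R^k$ whose first coordinate is the largest. By symmetry, $N_k(\varrho)=k\Pr(X\in C,\ Y\in C)$. Since $C$ is a cone, we may divide both $X$ and $Y$ by $\sqrt{1-\varrho^2}$. The rescaled pair has density
$$(1-\varrho^2)^{k/2}\,e^{\varrho\,x\cdot y}\,g(x)g(y),$$
where $g$ is the standard normal density on $\mathbb R^k$.

Form $U$ from $X$ by exchanging the first coordinate with the largest. Then $U$ has density $kg$ on $C$. If $U'$ is an independent copy of $U$, we obtain
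$$k\,N_k(\varrho)=(1-\varrho^2)^{k/2}\;\mathbf E\bigl(e^{\varrho\,U\cdot U'}\bigr).\tag{3}$$
Now $|U\cdot U'|\le(|U|^2+|U'|^2)/2$ and $|U|=|X|$, so $\mathbf E(e^{|\varrho\,U\cdot U'|})$ is finite for $|\varrho|<1$. Both factors in (3) are therefore power series converging for $|\varrho|<1$, and so is their product.

*The signs.* Let $p_s(x)\in\mathbb R^k$ be the probability distribution of the position of the largest coordinate of $sx+\sqrt{1-s^2}\,Z$. Take a further independent copy $Z'$ of $Z$. The standard normal vectors $sX+\sqrt{1-s^2}\,Z$ and $tX+\sqrt{1-t^2}\,Z'$ have correlation $st$, and are independent given $X$. Hence $N_k(st)=\mathbf E(p_s(X)\cdot p_t(X))$.

Fix $d$ and put $c_i=(-1)^{d-i}\binom di$. The $d$th difference $\sum_ic_i\,i^m$ equals $0$ for $m<d$ and $d!$ for $m=d$. So, as $h\to0$,
$$0\le\mathbf E\,\Bigl|\sum_{i=0}^dc_i\,p_{ih}(X)\Bigr|^2=\sum_{m\ge0}a_mh^{2m}\Bigl(\sum_{i=0}^dc_i\,i^m\Bigr)^2=(d!)^2a_dh^{2d}+O(h^{2d+2}).$$
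Thus $a_d\ge0$. Letting $\varrho\uparrow1$ in $N_k(\varrho)\le1$ gives $\sum_da_d\le1$.

*The first three coefficients.* Define the symmetric matrix $B=\mathbf E(UU^{T})-I$. Its trace is zero, because $|U|=|X|$. Expanding (3), we find $ka_0=1$ and
$$ka_1=\mathbf E(U\cdot U')=|\mathbf E(U)|^2,\qquad2ka_2=\mathbf E\bigl((U\cdot U')^2\bigr)-k=\sum_{i,j}B_{ij}^2 .$$

The distribution of $U$ is invariant under permutations of the coordinates $2,\dots,k$. Also $U_1=M$ and $\sum_jU_j=\sum_jX_j$. Hence $\mathbf E(U)=\mu(1,-\tau,\dots,-\tau)$, which gives $a_1=\mu^2/(k-1)$.

The average $\bar X$ of the coordinates of $X$ is independent of the differences $X_j-\bar X$, and these differences determine $U_i-\bar X$. So
$$\sum_j\mathbf E(U_iU_j)=k\,\mathbf E(U_i\bar X)=k\,\mathbf E(\bar X^2)=1.$$
In other words, every row of $B$ sums to zero. Starting from $B_{11}=\nu$, the first row, the trace and the $j$th row give in turn, for distinct $j,l\ge2$,
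$$B_{1j}=-\frac{\nu}{k-1},\qquad B_{jj}=-\frac{\nu}{k-1},\qquad B_{jl}=\frac{2\nu}{(k-1)(k-2)}.$$
Consequently
$$2ka_2=\nu^2\left(1+\frac3{k-1}+\frac4{(k-1)(k-2)}\right)=\frac{k^2\nu^2}{(k-1)(k-2)}.\qquad\square$$

## 3 MAX BISECTION

Let $\mathrm{SDP_B}$ be $\mathrm{SDP}_2$ with the additional constraint $\sum_iv_i=0$, or equivalently $\sum_{i<j}v_i\cdot v_j=-n/2$. Every bisection gives a feasible solution, so the optimum $W^*$ is at least $w(\mathcal P_B^*)$.

**BISECT**

**Step 1.** Find an optimal solution of $\mathrm{SDP_B}$.

Perform Steps 2 and 3 independently $K$ times, and return the heaviest bisection obtained.

**Step 2.** Round the solution as in $2$-CUT.

**Step 3.** In the larger block, keep the $n/2$ vertices that send the most weight across the cut. Move the others to the smaller block.

**Proof of Theorem 2** In trial $t$, let the cut from Step 2 have weight $x_t$, and let its larger block have $(1+s_t)n/2$ vertices, where $0\le s_t\le1$. The vertices kept in Step 3 carry at least their proportional share of $x_t$. So the resulting bisection has weight $y_t\ge x_t/(1+s_t)$.

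By (1), $\mathbf E(x_t)\ge\alpha_2W^*$. The cut separates $(1-s_t^2)n^2/4$ pairs of vertices. Again by (1), the expectation of this number is at least
$$\frac{\alpha_2}2\sum_{i<j}(1-v_i\cdot v_j)=\frac{\alpha_2n^2}4.$$
Hence $\mathbf E(s_t^2)\le1-\alpha_2$, and so $\mathbf E(s_t)\le\sigma$, where $\sigma=\sqrt{1-\alpha_2}$.

Let $R=\max_ty_t=w(\mathcal P_B)$, and let $R_t$ be the same maximum with trial $t$ omitted (zero if $K=1$). At most one of the differences $R-R_t$ is non-zero, so by symmetry $\mathbf E(R-R_1)\le\mathbf E(R)/K$. Moreover
$$x_1\le(1+s_1)R\le R+s_1R_1+(R-R_1),$$
and $s_1$ is independent of $R_1$. Taking expectations,
$$(1-\sigma^2)\,W^*\le(1+\sigma+\varepsilon)\,\mathbf E(R).$$
The theorem follows, since $1-\sigma^2\ge(1-\sigma-\varepsilon)(1+\sigma+\varepsilon)$. $\square$
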